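# BEYOND THE RESIDUAL: THE EXPOSURE FRONTIER UNDER FULL NODE DELETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A node deleted from a graph model faces two risks: its participation may be detected, and its label may be reconstructed. A recent theorem ties both to the leave-one-out residual and places them on a decreasing frontier. That theorem allows one query, and it deletes only the training example while the node's features and edges stay in the graph. We treat deletion of the whole node, which was left open. We give exact exposure formulas for any fixed message-passing map. For a one-layer ridge learner on the contextual stochastic block model, we then derive the joint limiting law of the exposures under three releases. The known frontier survives for a query at the target if and only if the learner masks self-features. For that same masked learner, querying the former neighbors reverses the tradeoff: among correctly predicted nodes, better-explained ones are on average easier to detect. Moreover, the residual accounts for less than half of the mean squared change in its weights, and one half is sharp. For each release we find the exact noise threshold below which both attacks can succeed.

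## 1 INTRODUCTION

A node enters the training of a graph neural network twice. It supplies a labeled example, and its features enter the examples of its neighbors. Full node deletion withdraws both contributions.

Anonymous (2027) analyzes the withdrawal of the first, called *supervision deletion*. For ridge regression on fixed representations, their main theorem expresses membership advantage and post-deletion label reconstruction through one residual, in opposite directions. A node whose label is fully explained by the retained data is then invisible to the membership attacker. Their experiments delete whole nodes, however, and their Appendix A.10 lists the frontier for that setting as unproved. It also lists multi-query releases, a single noisy release of the weights, and leakage through the neighbors.

Can the second contribution be treated as a small perturbation? Each neighbor's representation changes little when degrees are large, but there are many neighbors, and all of them receive the same feature vector. We show that in high dimension the total effect is as large as the effect of the label. Whether the frontier survives therefore depends on which directions in weight space the attacker can observe.

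**Contributions.**

1. **Exact exposures on any graph.** We extend the residual frontier to full node deletion, lists of queries and noisy weights, with no alignment assumption (Theorem 1).
2. **The frontier in the block model.** Our main result is the joint limiting law of the exposures. It shows exactly when the known frontier survives and gives sharp thresholds for joint success (Theorem 2).
3. **A reversed tradeoff.** With self-features masked, the mean advantage from querying the neighbors strictly increases with the retained margin on aligned nodes (Corollary 1).
4. **A floor on what the weights store.** For that learner, deleting a perfectly explained node moves the weights more, in mean square, than deleting the supervision of an average node (Corollary 2).

## 2 RELATED WORKS

**Residuals and membership.** The leave-one-out algebra of least squares is classical (Cook, 1977). Tan et al. (2023) use leave-one-out asymptotics to study membership inference, and Dorseuil et al. (2026) relate per-sample vulnerability to leverage. Both concern records that do not enter one another's representations. Anonymous (2027) adds the reconstruction axis, and we adopt their games.

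**Node removal and node membership.** Influence functions and Newton updates for graphs include a term for the affected neighbors (Chen et al., 2023; Chien et al., 2023; Wu et al., 2023). Lemma 1 is such an update, which is exact for a quadratic objective. Gaur & Sharma (2026) compute exact deletions for closed-form classifiers. Lassila et al. (2025) show that the Bayes-optimal membership score involves the neighbors' losses, so the idea of attacking through neighbors is not ours. These works do not give the joint law of membership and reconstruction exposure.

**Solvable graph learners.** Shi et al. (2024) and Duranthon & Zdeborová (2024) use the replica method to predict the risk of one-layer networks on the contextual stochastic block model (CSBM; Deshpande et al., 2018). We use their scaling and their self-loop parameter. Our proof is a cavity argument (Mézard et al., 1987; Talagrand, 2011), in the spirit of El Karoui's (2018) leave-one-out analysis of regression.

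**Gap.** To our knowledge, the only previous guarantee for the frontier under node deletion is the perturbation bound in Remark 10 of Anonymous (2027). It is informative when the two kinds of deletion yield nearly the same weights. Corollary 2 shows that they need not, even as degrees diverge.

## 3 THEORETICAL ANALYSIS

Theorem 1 is an elementary identity that isolates what node deletion adds. Theorem 2 determines the distribution of the added terms. All proofs are in Appendix A.

### 3.1 Preliminaries and Threat Model

**Data, learner, deletion.** A fixed message-passing map gives each node $u$ of a graph $G$ a representation $\phi_u\in\mathbb R^d$. Nodes in a set $L$ have labels $y_u\in\{\pm1\}$, and $\Phi$ stacks their representations. The learner returns $w=H^{-1}\Phi^\top y$, where $H=\Phi^\top\Phi+\lambda I$ and $\lambda>0$.

Deleting $v\in L$ with its features and edges leaves a graph $G'$. Recomputing gives representations $\phi'_u$ and a ridge fit $w'$ on $L\setminus\{v\}$. Supervision deletion is the special case $\phi'_u=\phi_u$, whose fit we write $w_{-v}$. Set
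$$\Delta=w-w',\qquad h_v=\phi_v^\top H^{-1}\phi_v,\qquad s_v=1-y_v\phi_v^\top w'.$$
Thus $h_v$ is the leverage, $s_v$ the residual and $1-s_v$ the retained margin. The node is *aligned* if $s_v\le1$.

**Releases.** Let $\operatorname{clip}$ be coordinatewise projection onto $[-1,1]$. A model $\hat w$ is observed through one of three vectors, with independent $\mathcal N(0,\sigma^2)$ noise on each coordinate:

- *Target query:* $\operatorname{clip}(\phi_v^\top\hat w)$, using the archived representation of $v$.
- *Neighbor queries:* $(\operatorname{clip}(\phi_u'^\top\hat w))_{u\in N(v)}$, one query per former neighbor on the retained graph.
- *Weights:* $\hat w$ itself.

**Membership game.** The attacker knows the data and must distinguish $\hat w=w$ from $\hat w=w'$. Its optimal advantage $\mathrm{Adv}$ is the total variation distance between the two observation laws. We call the Euclidean distance between their means the *signal*. With $F_{\mathcal N}$ the standard Gaussian CDF,
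$$\mathrm{Adv}=\operatorname{adv}(\text{signal}),\qquad \operatorname{adv}(x):=2F_{\mathcal N}(x/2\sigma)-1 .$$

**Reconstruction game.** Under either query release, the attacker guesses $y_v$ by the sign of one noisy target query to $w'$. Under the weight release, it takes the sign of the noisy weights applied to $\phi_v$. Its accuracy is $a_{\rm rec}$. For $\delta\in(0,\frac12)$, *joint success* means $a_{\rm rec}\ge1-\delta$ and $\mathrm{Adv}\ge1-\delta$. Write $z_\delta=F_{\mathcal N}^{-1}(1-\delta)$.

**The known frontier.** For supervision deletion, a target query and an aligned node, Theorem 1 of Anonymous (2027) states that, with $\tilde s_v=\max\{s_v,0\}$,
$$\mathrm{Adv}=\operatorname{adv}(h_v\tilde s_v),\qquad a_{\rm rec}=F_{\mathcal N}\big((1-\tilde s_v)/\sigma\big).\tag{1}$$
Some residual permits joint success exactly when $\sigma\le(z_\delta+2z_{\delta/2}/h_v)^{-1}$.

### 3.2 Presence and Label Exposure on an Arbitrary Graph

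Define the *structural gradient* and its *offset* at the target by
$$g_v=\sum_{u\in L\setminus\{v\}}\big[\phi_u(y_u-\phi_u^\top w')-\phi'_u(y_u-\phi_u'^\top w')\big],\qquad \tau_v=y_v\phi_v^\top H^{-1}g_v .$$
The vector $g_v$ does not involve $y_v$, and it vanishes under supervision deletion.

**Theorem 1 (Exact exposures).** *For every dataset and every fixed message-passing map, the following hold.*

*(i) The target query has $a_{\rm rec}=F_{\mathcal N}(\operatorname{clip}(1-s_v)/\sigma)$ and signal*
$$\big|\operatorname{clip}(1-s_v+h_vs_v+\tau_v)-\operatorname{clip}(1-s_v)\big| .$$

*(ii) A fixed list of queries, with representations stacked in $B$, has signal $\|\operatorname{clip}(Bw)-\operatorname{clip}(Bw')\|$. If $B^\top B\preceq H$, as when $B=\Phi$, this is at most $\sqrt{h_v}\,|s_v|+(g_v^\top H^{-1}g_v)^{1/2}$.*

*(iii) If $\phi_v\ne0$, the weight release has $a_{\rm rec}=F_{\mathcal N}\big((1-s_v)/(\sigma\|\phi_v\|)\big)$ and squared signal*
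$$\|\Delta\|^2=\|H^{-1}\phi_v\|^2(s_v-s_v^*)^2+\|\Pi H^{-1}g_v\|^2,\qquad s_v^*=-\frac{y_v\phi_v^\top H^{-2}g_v}{\|H^{-1}\phi_v\|^2},$$
*where $\Pi$ projects onto the orthogonal complement of $H^{-1}\phi_v$.*

Setting $g_v=0$ in (i) recovers (1). Node deletion displaces that curve by $\tau_v$, and in the weights it adds a term that no value of the residual cancels.

### 3.3 The Frontier in the Block Model

**Definition 1 (Model).** There are $n$ nodes, all labeled, with i.i.d. uniform labels. Given the labels, undirected edges appear independently with probability $\frac Dn(1+\gamma y_uy_{u'})$. The features are $x_u=(\mu y_uv_\star+\xi_u)/\sqrt d$, where $\|v_\star\|=1$ and the $\xi_u\sim\mathcal N(0,I_d)$ are independent. With $D_u$ the degree, the representation is
$$\phi_u=c\,x_u+\frac{\sqrt D}{D_u}\sum_{u'\in N(u)}x_{u'},$$
where an empty mean is zero. The numbers $c\in\mathbb R$, $\mu\ge0$ and $\lambda>0$ are fixed, and
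$$n/d\to\alpha\in(0,\infty),\qquad \gamma\sqrt D\to\Lambda\in\mathbb R,\qquad \log^2n\ll D\ll n/\log n .$$

At $c=0$ this is the masked one-hop mean of Anonymous (2027), up to a scale that can be absorbed into $\lambda$.

**Definition 2 (Limit variables).** For $\beta\in(0,1)$ with $c^2\beta<(1+\beta)^2$, put
$$\kappa=\frac\beta{1-\beta},\quad \theta=\frac{c\beta}{1+\beta},\quad 1-h=(1-\beta)\Big(1-\frac{\theta^2}\beta\Big),\quad \chi=\frac\kappa{1-h},\tag{2}$$
and choose $\beta$ so that $\alpha h+\lambda\chi=1$. A dot denotes $-\partial/\partial\lambda$ of these constants. Let $\bar\mu=\alpha\mu^2/(1+\alpha\mu^2)$ and
$$K=\begin{pmatrix}1-h&-\theta\\ \theta&\kappa\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Define $p\in\mathbb R^2$, $\Sigma\in\mathbb R^{2\times2}$ and $W\in\mathbb R$ by
$$\begin{aligned}p&=K\big(e_1+\Lambda Jp+\bar\mu p_2e_2/\chi\big),\\ \Sigma&=pp^\top+K\big(J\Sigma J^\top+W\chi^{-2}e_2e_2^\top\big)K^\top,\qquad \lambda W=\alpha(p_1-\Sigma_{11}).\end{aligned}\tag{3}$$
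Take independent $(-M,Q)\sim\mathcal N(\Lambda Jp,J\Sigma J^\top)$ and $Z\sim\mathcal N(\bar\mu p_2,W)$, and set
$$\binom PT=K\binom{1-M}{Q+Z/\chi},\qquad s=1-M-cZ,\qquad \varpi=\mathbb P(0<P<2).$$

The appendix shows that these equations have unique solutions, with $\Sigma\succ0$ and $W>0$. The three Gaussians describe the retrained model, signed by $y_v$. Here $M$ is the score supplied by the neighbors' features, $Z$ is the score of the node's own features, and $Q$ is the normalized sum of the *neighbors'* residuals.

**Theorem 2 (Frontier under full node deletion).** *In the model of Definition 1, fix a node $v$. Then $h_v\to h$ and $\|\phi_v\|^2\to1+c^2$ in probability. Jointly in distribution,*
$$\begin{aligned}s_v&\Rightarrow s,\\ \tau_v&\Rightarrow\theta\big(Q-2(1-h)Z\big),\\ \text{neighbor signal}&\Rightarrow\sqrt\varpi\,|\theta P-hT|,\\ \|\Delta\|^2&\Rightarrow\mathcal E:=\dot\kappa P^2-2\dot\theta PT+\dot hT^2+\dot\chi\,(T-Z)^2/\chi^2 .\end{aligned}$$
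*Moreover:*

*(i) If $c=0$, the frontier (1) survives for the target query. With probability tending to one, every aligned node satisfies*
$$|\mathrm{Adv}-\operatorname{adv}(h_v\tilde s_v)|\le\frac C\sigma\Big(\frac{\log n}{\sqrt D}+\sqrt{\frac{D\log n}n}\Big),$$
*where $C$ depends only on $\alpha,\mu,\Lambda,\lambda$.*

*(ii) For the target query with $c\ne0$, and for the other two releases with any $c$, the limiting advantage has a nondegenerate law given each value of $s$. It is therefore not a function of the residual.*

*(iii) Let $\sigma^*$ be as in Table 1. The probability over the data that $v$ admits joint success has positive lower limit if $\sigma<\sigma^*$, and tends to zero if $\sigma>\sigma^*$.*

| Release | Self-weight | Residual determines advantage | Threshold $\sigma^*$ |
|---|---|---|---|
| Target query | $c=0$ | yes | $(z_\delta+2z_{\delta/2}/h)^{-1}$ |
| Target query | $c\ne0$ | no | $1/z_{\delta/2}$ |
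| Neighbor queries | any | no | $1/z_\delta$ |
| Weights | any | no | $\infty$ |

Table 1: Exposure regimes under full node deletion. Outside the first row, clipping is the only obstruction to joint success, although the affected fraction of nodes may be small.

The masked learner is thus the most favorable case for (1). The next two results show how differently the other releases behave even there.

**Corollary 1 (Reversed tradeoff).** *Let $c=0$ and $\Lambda\neq0$. In the limiting law, the mean advantage of the neighbor queries given the retained margin,*
$$m\longmapsto\mathbb E\big[\operatorname{adv}(\sqrt\varpi\,h|T|)\;\big|\;1-s=m\big],$$
*is positive and strictly increasing on the whole aligned range $m\ge0$.*

**Corollary 2 (What the weights store).** *Let $c=0$. Jointly, $\|w-w_{-v}\|^2\Rightarrow\dot hs^2$ and*
$$\|w-w'\|^2\Rightarrow\mathcal E=\dot h\Big[s^2+T^2+(1-h^2)\Big(\frac Q{1-h}-Z\Big)^2\Big].$$
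*For all values of the parameters,*
$$\mathbb E[\dot hs^2]<\tfrac12\,\mathbb E[\mathcal E]\qquad\text{and}\qquad\mathbb E[\mathcal E\mid s=0]>\mathbb E[\dot hs^2].$$
*The constant $\frac12$ cannot be lowered.*

## 4 EXAMPLE: THE FRONTIER IN ONE BLOCK MODEL

Take $c=0$, $\alpha=\mu=1$, $\Lambda^2=3/2$ and $\lambda=1/4$. Then $h=\dot h=1/2$, $W=1/3$ and $s\sim\mathcal N(1/2,5/12)$.

In the limiting law, supervision deletion moves the weights by $1/3$ in mean square, and full deletion moves them by $47/48$. For a perfectly explained node, the two values are $0$ and about $0.72$.

Now set $\sigma=0.2$ and move from an unexplained node ($s=1$) to a perfectly explained one ($s=0$). Reconstruction accuracy rises from $1/2$ to $F_{\mathcal N}(5)$. The target query's advantage falls from about $0.79$ to $0$. The mean advantage of the neighbor queries rises from about $0.37$ to about $0.43$.

## 5 CONCLUSION

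Under full node deletion, presence exposure depends on the neighbors' residuals as well as the node's own. In the block model, a query at the target misses this second dependence exactly when self-features are masked. Queries at the neighbors and access to the weights reveal it for every self-weight, including at nodes whose labels are fully explained. A quiet membership test at the target therefore does not show that the model had nothing to forget.

Theorem 1 holds on any graph. Theorem 2 is proved for one linear layer, full supervision and diverging degree. Deeper networks and bounded degrees remain open.

## 6 AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. No experiments were run. The numbers in Section 4 are evaluations of the limiting formulas.

## A THEORY: FORMAL SETUP AND PROOFS

We first prove Theorem 1 (A.1). For Theorem 2, we collect concentration estimates (A.2), reduce a deletion to two scalar equations (A.3), find the law of their inputs (A.4), and compute the signals (A.5). The corollaries follow in A.6.

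### A.1 The deletion algebra and Theorem 1

**Lemma 1.** $\Delta=H^{-1}(y_vs_v\phi_v+g_v)$.

*Proof.* We have $H\Delta=\sum_{u\in L}\phi_u(y_u-\phi_u^\top w')-\lambda w'$. The normal equations on $G'$ give $\lambda w'=\sum_{u\in L\setminus\{v\}}\phi'_u(y_u-\phi_u'^\top w')$. Finally, $y_v-\phi_v^\top w'=y_vs_v$. □

*Proof of Theorem 1.* By definition $y_v\phi_v^\top w'=1-s_v$, so Lemma 1 gives
$$y_v\phi_v^\top w=1-s_v+h_vs_v+\tau_v.\tag{4}$$
Since clip is odd, (i) follows. For (ii), clip is nonexpansive and $\|B\Delta\|\le\|H^{1/2}\Delta\|$. Apply Lemma 1 and the triangle inequality. For (iii), decompose $\Delta$ along $H^{-1}\phi_v$ and its orthogonal complement. The weight noise contributes $\mathcal N(0,\sigma^2\|\phi_v\|^2)$ to the score at $v$. □

### A.2 Key quantities and concentration

Put $\ell=\log n$ and $\varepsilon=\sqrt{\ell/D}+\sqrt{D/n}$, so that $\varepsilon\sqrt\ell\to0$. Constants $C$ depend only on the fixed parameters, and $n$ is large.

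Let $A$ be the adjacency matrix, $X$ the feature matrix and $S=\sqrt D\operatorname{diag}(D_u)^{-1}A$, so that $\Phi=(cI+S)X$. Write
$$\rho=y-\Phi w,\qquad t=Xw,\qquad k_u=D/D_u,\qquad \langle U\rangle=\tfrac1n\textstyle\sum_uU_u .$$
We track four traces,
$$\hat h=\tfrac1n\operatorname{tr}\Phi H^{-1}\Phi^\top,\quad \hat\theta=\tfrac1n\operatorname{tr}XH^{-1}\Phi^\top,\quad \hat\kappa=\tfrac1n\operatorname{tr}XH^{-1}X^\top,\quad \hat\chi=\tfrac1d\operatorname{tr}H^{-1}.\tag{5}$$
We also track the vector $\mathcal O$ consisting of $\langle y\rho\rangle,\langle yt\rangle,\langle\rho^2\rangle,\langle\rho t\rangle,\langle t^2\rangle$ and
$$\hat W=\|w\|^2/d,\qquad \omega=v_\star^\top w/\sqrt d,\qquad \zeta_t=\sqrt D\langle t\rangle,\qquad \zeta_\rho=\sqrt D\langle k\rho\rangle .$$
Primes denote the same objects on $G'$, with $n,d,D$ unchanged in all normalizations. Put $\Gamma=(H')^{-1}$.

**Regular graphs.** Call $G$ or $G'$ *regular* if its degrees and matrices satisfy
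$$\max_u|D_u-D|\le C\sqrt{D\ell},\quad \big\|A-\tfrac Dn\mathbf 1\mathbf 1^\top\big\|\le C\sqrt D,\quad \|X\|\le C,\quad \|X^\top\mathbf 1\|\ge\tfrac12\sqrt n .$$
Each graph is regular with probability $1-O(n^{-2})$. The first bound is Chernoff's, and the last two are standard Gaussian estimates. For the second, condition on the labels and use Theorem 5.2 of Lei & Rinaldo (2015): if edges are independent with probabilities at most $\bar D/n$ and $\bar D\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{\bar D}$ with probability at least $1-n^{-2}$. The conditional mean differs from $\frac Dn\mathbf 1\mathbf 1^\top$ by $O(|\gamma|D+1)=O(\sqrt D)$ in norm.

**Lemma 2.** *On a regular graph, the four matrices in (5) have norm at most $C$. Also $1/C\le\hat\chi\le1/\lambda$ and $\|\mathcal O\|\le C$.*

*Proof.* For any $\Phi$, we have $\|H^{-1}\|\le1/\lambda$, $\|H^{-1}\Phi^\top\|\le\lambda^{-1/2}$ and $\|\Phi H^{-1}\Phi^\top\|\le1$. The rows of $\Phi$ have bounded norm, so $\hat\chi\ge d/\operatorname{tr}H\ge1/C$.

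Comparing the ridge objective with its value at zero gives $\|\rho\|^2+\lambda\|w\|^2\le n$. This bounds every entry of $\mathcal O$ except $\zeta_t$ and $\zeta_\rho$. By regularity, $\|S-\frac{\sqrt D}nk\mathbf 1^\top\|\le C$. Hence, with errors measured in Euclidean norm,
$$y-\rho-ct=St=\zeta_tk+O(\sqrt n),\qquad \lambda w=X^\top(c\rho+S^\top\rho)=\zeta_\rho X^\top\mathbf 1+O(\sqrt n).$$
Both left sides have norm $O(\sqrt n)$, while $k$ and $X^\top\mathbf 1$ have norm at least $\sqrt n/2$. □

**The deleted node.** Write $x=x_v$, and use the subscript $-$ for restriction to nodes other than $v$. On those nodes define
$$a^0_u=A_{uv}/\sqrt D,\qquad a_u=(D/D'_u)\,a^0_u,\qquad b=(D/D_v)\,a^0 .$$
Let $\bar x_u$ be the mean feature of the neighbors of $u$ in $G$. For $u\in N(v)$, we have $\bar x_u-\bar x'_u=(x-\bar x_u)/D'_u$. Therefore
$$\phi_v=cx+X'^\top b,\qquad \Phi_-=\Phi'+ax^\top-E,\qquad\text{where row $u$ of $E$ is }a_u\bar x_u^\top.\tag{6}$$

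Suppose $G$ and $G'$ are regular. Then $\|a-a^0\|+\|b-a^0\|=O(\varepsilon)$ and $\|a^0\|^2=1+O(\varepsilon)$. The rows of $A$ indexed by $N(v)$ form a matrix of norm at most $C(\sqrt D+D^{3/2}/\sqrt n)$. Since $a_u/D_u\le CD^{-3/2}$,
$$\|E\|\le C(D^{-1}+n^{-1/2})\le C\varepsilon/\sqrt D.\tag{7}$$
After padding with a zero row, $\Phi'$ and $X'$ differ from $\Phi$ and $X$ in $O(D)$ rows. Each matrix in (5) thus differs from its primed version by a matrix of rank $O(D)$ and bounded norm. The normalized traces differ by $O(D/n)$, and the squared Frobenius distances are $O(D)$. The same holds with $H^{-2}$ in place of $H^{-1}$. We call this the *rank comparison*.

**Quadratic forms.** Given $(G',y_v)$, the edges at $v$ and the vector $x$ are independent. Let $B$ be a function of $G'$, of the appropriate shape, with $\|B\|\le C$. With conditional probability $1-O(n^{-2})$,
$$a^{0\top}Ba^0=\tfrac1n\operatorname{tr}B+O(\varepsilon),\qquad x^\top Bx=\tfrac1d\operatorname{tr}B+O(\varepsilon),\qquad x^\top Ba^0=O(\varepsilon).\tag{8}$$

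For the first estimate, symmetrize $B$ and split it into positive and negative parts, so that we may assume $B\succeq0$. Then $\|B^{1/2}a^0\|$ is a convex, $O(D^{-1/2})$-Lipschitz function of the edge indicators. By Talagrand (1996), a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $r$ or more with probability at most $4e^{-r^2/16}$. So $\|B^{1/2}a^0\|$ is within $O(\sqrt{\ell/D})$ of its root mean square, with the stated probability. Its mean square is $\frac1n\operatorname{tr}B+O(|\gamma|+D/n)$.

The second estimate follows in the same way from Gaussian concentration. The third is a Gaussian tail bound conditional on $a^0$.

**Linear forms.** Define
$$f_v=b^\top t',\qquad q'_v=a^\top\rho',\qquad t'_v=x^\top w',\qquad \mathsf F_v=1+|f_v|+|q'_v|+|t'_v| .$$
Put $f^0_v=a^{0\top}t'$, so that $f_v=(D/D_v)f_v^0$. Given a regular $G'$ and $y_v$, the pair $(f^0_v,q'_v)$ is a sum of independent vectors. Up to a uniform $o(1)$, its mean and covariance are
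$$\binom{\zeta'_t+\Lambda y_v\langle yt'\rangle}{\zeta'_\rho+\Lambda y_v\langle y\rho'\rangle},\qquad \begin{pmatrix}\langle t'^2\rangle&\langle\rho't'\rangle\\ \langle\rho't'\rangle&\langle\rho'^2\rangle\end{pmatrix}.\tag{9}$$
Independently of that pair, with $\xi_v^\star=v_\star^\top\xi_v$,
$$\binom{t'_v}{\xi_v^\star}\sim\mathcal N\left(\binom{\mu y_v\omega'}0,\begin{pmatrix}\hat W'&\omega'\\ \omega'&1\end{pmatrix}\right).\tag{10}$$
Lemma 2 bounds all these parameters. Bernstein's inequality and the Gaussian tail bound give, with probability $1-O(n^{-2})$,
$$\mathsf F_v\le C\sqrt\ell+C\ell D^{-1/2}\big(\|\rho'\|_\infty+\|t'\|_\infty\big),\tag{11}$$
where the sup norms run over the retained nodes.

Let $\Omega$ be the event that $G$ is regular and, for every $v$, the graph $G'$ is regular and (8) and (11) hold. We require (8) for $I$, $X'^\top$, $X'X'^\top$ and the products $B_1\Gamma^jB_2^\top$ with $B_1,B_2\in\{I,X',\Phi'\}$ and $j\in\{1,2\}$. By a union bound, $\mathbb P(\Omega)\to1$. The event is invariant under permutations of the nodes.

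### A.3 The leave-one-node-out equations

Define
$$\hat K=\begin{pmatrix}1+\hat\kappa&c-\hat\theta\\-(c-\hat\theta)&1/\hat\chi+1-\hat h\end{pmatrix}^{-1}.$$
The matrix being inverted has symmetric part at least $\min\{1,\lambda\}I$. Hence $\|\hat K\|\le C$ and $\det\hat K>0$. Put $\theta_v=x^\top H^{-1}\phi_v$ and $\kappa_v=x^\top H^{-1}x$.

**Lemma 3.** *Uniformly on $\Omega$ and in $v$,*
$$\begin{pmatrix}1-h_v&-\theta_v\\ \theta_v&\kappa_v\end{pmatrix}=\hat K+O(\varepsilon),\tag{12}$$
$$\binom{\rho_v}{t_v}=\hat K\binom{y_v-f_v}{q'_v+t'_v/\hat\chi}+O(\varepsilon\sqrt\ell).\tag{13}$$
*The quantities $\mathsf F_v$, $\|\Delta\|$, $\|\rho_--\rho'\|$ and the sup norms of $\rho,t,\rho',t'$ are $O(\sqrt\ell)$. Finally, $(\hat h,\hat\theta,\hat\kappa,\hat\chi)\to(h,\theta,\kappa,\chi)$ and $\hat K\to K$.*

*Proof.* **Step 1: general right-hand sides.** Keep the graph and features fixed. For $z\in\mathbb R^n$ and $j\in\mathbb R$, temporarily let
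$$w=H^{-1}(\Phi^\top z+jx),\qquad \rho=z-\Phi w,\qquad w'=\Gamma\Phi'^\top z_-,\qquad \rho'=z_--\Phi'w'.$$
Define $t,t',f_v,q'_v,t'_v$ from these as before, and put $q=a^\top\rho_-$. Subtract $\lambda w'=\Phi'^\top\rho'$ from $\lambda w=\Phi^\top\rho+jx$ and use (6). This gives the exact identities
$$\begin{aligned}\rho_--\rho'&=-\Phi'\Delta-t_va+Ew,\\ \Delta&=\Gamma\big[\rho_vX'^\top b+(c\rho_v+q+j)x-t_v\Phi'^\top a\big]+\Gamma\big[\Phi'^\top Ew-E^\top\rho_-\big].\end{aligned}\tag{14}$$
Let $\eta=\|Ew\|+\|E^\top\rho_-\|$. The last term of $\Delta$ has norm $O(\eta)$, and so does its image under $\Phi'$.

By definition, $\rho_v=z_v-ct_v-f_v-b^\top X'\Delta$, $t_v=t'_v+x^\top\Delta$ and $q=q'_v+a^\top(\rho_--\rho')$. Substitute (14), and evaluate the quadratic forms by (8) and the rank comparison. Up to errors $O\big(\eta+\varepsilon(|\rho_v|+|t_v|+|q|+|j|)\big)$,
$$\begin{aligned}\rho_v&=z_v-f_v-\hat\kappa\rho_v-(c-\hat\theta)t_v,\\ t_v&=t'_v+\hat\chi(c\rho_v+q+j),\\ q&=q'_v-\hat\theta\rho_v-(1-\hat h)t_v .\end{aligned}\tag{15}$$
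Let $\mathsf G=|z_v-f_v|+|q'_v|+|t'_v|+|j|$. Eliminate $q$ and apply $\hat K$. Since $\varepsilon\to0$, the errors proportional to the unknowns can be absorbed. We obtain $|\rho_v|+|t_v|+|q|\le C(\mathsf G+\eta)$ and
$$\binom{\rho_v}{t_v}=\hat K\binom{z_v-f_v}{q'_v+j+t'_v/\hat\chi}+O(\eta+\varepsilon\mathsf G).\tag{16}$$

**Step 2: the traces.** Take $(z,j)=(e_v,0)$ and then $(z,j)=(0,1)$. In both cases $w'=0$, $\rho'=0$ and $\|w\|+\|\rho\|\le C$, so $\eta=O(\varepsilon)$ by (7). The two instances of (16) are the two columns of (12). Averaging (12) over $v$ yields
$$\begin{pmatrix}1-\hat h&-\hat\theta\\ \hat\theta&\hat\kappa\end{pmatrix}=\hat K+O(\varepsilon).\tag{17}$$
Also $\frac nd\hat h+\lambda\hat\chi=1$ exactly.

By Lemma 2 the traces lie in a compact set on which $\hat\chi>0$. Consider any limit point, drop the hats, and let $\beta=\det K>0$. The formula for a $2\times2$ inverse turns (17) into
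$$\kappa=\beta(1+\kappa),\qquad \theta=\beta(c-\theta),\qquad 1-h=\beta(1/\chi+1-h),\qquad (1-h)\kappa+\theta^2=\beta .$$
The first equation forces $\beta<1$, and the third then forces $h<1$. Solving gives (2), with $\beta$ in the stated range and $\alpha h+\lambda\chi=1$.

That range is an interval starting at zero, because $\beta/(1+\beta)^2$ increases on $(0,1)$. On it, $h$ and $\chi$ have positive derivatives in $\beta$. Both vanish at the left end, and $\chi\to\infty$ at the right end. The solution is therefore unique and smooth in $\lambda$, with $\dot h>0$. Uniqueness of the limit point proves convergence.

**Step 3: the true labels.** Take $(z,j)=(y,0)$. Let $L_\infty=\|\rho\|_\infty+\|t\|_\infty$ and $\mathsf F=\max_v\mathsf F_v$. We have
$$(Ew)_u=a_uD^{-1/2}(y_u-\rho_u-ct_u),\qquad \|E^\top\rho_-\|\le\|E\|\sqrt{D_v}\,L_\infty ,$$
so $\eta\le C\varepsilon(1+L_\infty)$. Maximizing the bound of Step 1 over $v$ gives $L_\infty\le C\mathsf F+C\varepsilon(1+L_\infty)$, and hence $L_\infty\le C\mathsf F$.

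Now (14) gives $\|\Delta\|+\|\rho_--\rho'\|\le C\mathsf F$. Since $t_--t'=X'\Delta$, it follows that $\|\rho'\|_\infty+\|t'\|_\infty\le C\mathsf F$ for every $v$. Inserting this in (11) yields
$$\mathsf F\le C\sqrt\ell+C\ell D^{-1/2}\mathsf F .$$
As $\ell/\sqrt D\to0$, we conclude that $\mathsf F=O(\sqrt\ell)$ and $\eta=O(\varepsilon\sqrt\ell)$. Then (16) is (13). □

### A.4 The law of the inputs

**Lemma 4.** *System (3) has a unique solution, and it satisfies $\Sigma\succ0$ and $W>0$. Moreover $y_v(f_v,q'_v,t'_v)\Rightarrow(M,Q,Z)$. The empirical law of $(y_u\rho'_u)_u$ converges weakly in probability to the law of $P$.*

*Proof.* **Step 1: a conditional central limit theorem.** Let $\Omega'\supseteq\Omega$ be the event that $G'$ is regular and $\rho',t'$ satisfy the sup-norm bounds of Lemma 3. It depends only on $G'$. On $\Omega'$, the independent summands of $(f_v^0,q'_v)$ are $O(\sqrt{\ell/D})$, so the conditional fourth moments are bounded.

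By Lindeberg's theorem, the conditional law of this pair approaches the Gaussian (9) in bounded-Lipschitz distance. The convergence is uniform on $\Omega'$, because the parameters range over a compact set. On $\Omega$ we may interchange $f_v$ and $f_v^0$, at a cost of $O(\varepsilon\sqrt\ell)$.

**Step 2: averaging over nodes.** Let $U_v$ be any of
$$\rho_v,\quad t_v,\quad y_v\rho_v,\quad y_vt_v,\quad \rho_v^2,\quad \rho_vt_v,\quad t_v^2,\quad \psi(y_v\rho_v),\quad (\mu y_v+\xi_v^\star)\big(c\rho_v+(S^\top\rho)_v\big),$$
where $\psi$ is bounded and Lipschitz. For the last choice, projecting $\lambda w=X^\top(c\rho+S^\top\rho)$ on $v_\star$ shows that $\langle U\rangle=\lambda\omega d/n$. Also $(S^\top\rho)_v=q+O(\sqrt{\ell/D})$ on $\Omega$, so (15) gives
$$c\rho_v+(S^\top\rho)_v=(t_v-t'_v)/\hat\chi+o(1).$$
With (13), this writes each $U_v$ on $\Omega$ as a fixed function of $(y_v,f_v^0,q'_v,t'_v,\xi_v^\star)$, obtained by using the limiting constants. That function is continuous with at most quadratic growth, and the error is $o(1)(\mathsf F_v+|\xi^\star_v|)^2$. Let $\Psi(\mathcal O')$ be its expectation when $y_v$ is uniform and the other inputs have the Gaussian laws (9) and (10). The map $\Psi$ is uniformly continuous on the compact set of admissible parameters.

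The bounds of Lemma 3 imply $\mathcal O-\mathcal O'=o(1)$ and $\langle U\rangle-\langle U'\rangle=o(1)$ on $\Omega$. For $\zeta_t$ and $\zeta_\rho$, the changes are $O(\sqrt{D\ell/n})$ by Cauchy–Schwarz. Here we use that $k$ changes by $O(1/D)$ on $O(D)$ retained nodes.

Put $\Theta=\operatorname{clip}(\langle U\rangle-\Psi(\mathcal O))$, and define $\Theta'$ likewise on $G'$. Then
$$\begin{aligned}\mathbb E[1_\Omega\langle U\rangle\Theta]&=\mathbb E[1_\Omega U_v\Theta]=\mathbb E[1_\Omega U_v\Theta']+o(1)\\&=\mathbb E[1_{\Omega'}\Psi(\mathcal O')\Theta']+o(1)=\mathbb E[1_\Omega\Psi(\mathcal O)\Theta]+o(1).\end{aligned}$$
The first equality is exchangeability of the nodes. The second and fourth use the stability just shown. For the third, replace $U_v$ by the fixed function above, replace $\Omega$ by $\Omega'$ using the fourth-moment bound, and apply Step 1 conditionally on $G'$.

Since $r\operatorname{clip}(r)=\min\{r^2,|r|\}$, it follows that
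$$\langle U\rangle-\Psi(\mathcal O)\to0\quad\text{in probability.}\tag{18}$$

**Step 3: the limiting equations.** On $\Omega$, both $\langle t\rangle=\zeta_t/\sqrt D$ and $\langle\rho\rangle=\zeta_\rho/\sqrt D+\langle(1-k)\rho\rangle$ tend to zero. For $U=\rho$ and $U=t$, (18) therefore gives $K(-\zeta_t,\zeta_\rho)^\top\to0$. Hence $\zeta_t,\zeta_\rho\to0$ in probability.

For the last choice of $U$, use $\kappa/\chi=1-h$, the covariance in (10), and (18) for $U=yt$. This gives
$$\lambda\chi\omega=\alpha\big(\mu\langle yt\rangle-\mu^2\omega-h\omega\big)+o_P(1).$$
As $\alpha h+\lambda\chi=1$, we get $\mu\omega=\bar\mu\langle yt\rangle+o_P(1)$.

The five remaining polynomial choices show that the empirical first and second moments of $(y\rho,yt)$, together with $\hat W$, satisfy the first two equations of (3) up to $o_P(1)$. The third equation follows from the identity $\lambda\|w\|^2=\rho^\top(y-\rho)$.

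**Step 4: uniqueness and nondegeneracy.** The equation for $p$ reads
$$\big(K^{-1}-\Lambda J-\bar\mu e_2e_2^\top/\chi\big)p=e_1.$$
Its matrix has symmetric part $\operatorname{diag}\big(1+\kappa,\ (1-\bar\mu)/\chi+1-h\big)\succ0$. Thus $p$ is unique and nonzero.

The eigenvalues of $KJ$ are $-\theta\pm i\sqrt{\kappa(1-h)}$, of modulus $\sqrt\beta<1$. Summing a Neumann series, the second equation is equivalent to $\Sigma=\Sigma^{(0)}+W\Sigma^{(1)}$, where both matrices are positive semidefinite. The third becomes
$$(\lambda+\alpha\Sigma^{(1)}_{11})W=\alpha(p_1-\Sigma^{(0)}_{11}),$$
which determines $W$. Each of these linear systems is invertible, so the empirical quantities converge in probability to the solution. In particular $W\ge0$.

Since $KJ$ has no real eigenvector, $\Sigma\succeq pp^\top+(KJp)(KJp)^\top\succ0$. Since $\langle t^2\rangle\le C\hat W$, we have $0<\Sigma_{22}\le CW$.

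Step 1 now gives the stated limit of $y_v(f_v,q'_v,t'_v)$. Equation (18) with $U=\psi(y\rho)$ gives the empirical law. □

### A.5 Proof of Theorem 2

Lemma 3 gives $h_v\to h$. Equations (6) and (8), with $\|X\|_F^2/n\to1$, give $\|\phi_v\|^2\to1+c^2$. By (13) and Lemma 4, $y_v(\rho_v,t_v)\Rightarrow(P,T)$ jointly with the inputs. We now write each remaining quantity as a continuous function of these variables plus $o_P(1)$, which proves joint convergence.

**Target query.** We have $s_v=1-y_vf_v-cy_vt'_v\Rightarrow s$. By (4),
$$\tau_v=(1-h_v)s_v-y_v\rho_v.\tag{19}$$
The limit is $(1-h)s-P=\theta Q+\big(\theta/\chi-c(1-h)\big)Z$. By (2), the coefficient of $Z$ equals $-2\theta(1-h)$.

**Weights.** Lemma 3 applies at every fixed regularization value. On regular graphs, the traces (5) have uniformly bounded second derivatives near $\lambda$, and their limits are differentiable. By finite differences, their first derivatives also converge in probability. Thus the traces with $H^{-2}$ in place of $H^{-1}$ tend to $\dot h,\dot\theta,\dot\kappa,\dot\chi$.

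Take the squared norm of $\Delta$ in (14) and apply (8) and the rank comparison:
$$\|\Delta\|^2=\dot\kappa\rho_v^2-2\dot\theta\rho_vt_v+\dot ht_v^2+\dot\chi(c\rho_v+q)^2+o_P(1).\tag{20}$$
By (15), $c\rho_v+q=(t_v-t'_v)/\chi+o_P(1)$. The limit is $\mathcal E$.

**Neighbor queries.** Put $B_\theta=\Phi'\Gamma X'^\top$ and $B_h=\Phi'\Gamma\Phi'^\top$. By (14), up to a vector of norm $o_P(1)$,
$$\Phi'\Delta=\rho_vB_\theta a^0-t_vB_ha^0+(c\rho_v+q)\Phi'\Gamma x .$$
The three scalar coefficients are $O_P(1)$. Let $\|\cdot\|_N$ be the Euclidean norm restricted to $N(v)$, and condition on $y_v$ and a regular $G'$.

If each coordinate $r_u$ of a random vector $r$ is independent of $A_{uv}$, then $\mathbb E\|r\|_N^2\le\frac{2D}n\mathbb E\|r\|^2$. This applies to $\Phi'\Gamma x$. It also applies to $B^\circ a^0$, where $B^\circ$ is the off-diagonal part of $B_\theta$ or $B_h$. These vectors have bounded mean squared norm, so they are negligible on $N(v)$.

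For the diagonal part of $B_h$,
$$\mathbb E\sum_u\big((B_h)_{uu}-h\big)^2(a^0_u)^2\le\frac2n\sum_u\big((B_h)_{uu}-h\big)^2 .$$
The right side is $o_P(1)$ by (12) and the rank comparison. The same holds for $B_\theta$ and $\theta$. Conditional Markov inequalities now give
$$\big\|\Phi'\Delta-(\theta\rho_v-ht_v)a^0\big\|_N=o_P(1).$$

Because clip is nonexpansive, we may treat each neighbor's prediction as shifted by exactly $(\theta\rho_v-ht_v)/\sqrt D$. Fix $\delta'>0$. With probability tending to one, clipping preserves this shift when $|\phi_u'^\top w'|<1-\delta'$ and removes it when $|\phi_u'^\top w'|>1+\delta'$. It never enlarges the shift.

We have $|\phi_u'^\top w'|=|1-y_u\rho'_u|$. By Chebyshev's inequality, a set $I$ of nodes determined by $G'$ contains $D(|I|/n+o_P(1))$ neighbors of $v$. Apply Lemma 4 and let $\delta'\to0$, using that $P$ has no atoms. The squared signal is $\varpi(\theta\rho_v-ht_v)^2+o_P(1)$, as claimed.

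**Part (i).** For $c=0$, the lower-left entry of (17) reads $\hat\theta=-\hat\theta\det\hat K+O(\varepsilon)$. Since $\det\hat K>0$, both $\hat\theta$ and $\hat K_{12}$ are $O(\varepsilon)$. By (12), (13) and $\mathsf F=O(\sqrt\ell)$,
$$y_v\rho_v=(1-h_v)s_v+O(\varepsilon\sqrt\ell)$$
for every $v$ on $\Omega$. So (19) gives $\max_v|\tau_v|=O(\varepsilon\sqrt\ell)$. The signal in Theorem 1(i) is 1-Lipschitz in $\tau_v$, and for an aligned node it equals $h_v\tilde s_v$ at $\tau_v=0$. Finally, $\operatorname{adv}$ is $(\sigma\sqrt{2\pi})^{-1}$-Lipschitz.

**Part (ii).** By Lemma 4, $(M,Q,Z)$ is a nondegenerate Gaussian vector and $\varpi>0$. The residual $s$ does not involve $Q$. The limiting offset, $\theta P-hT$ and $T-Z$ have $Q$-coefficients
$$\theta,\qquad -(\theta^2+h\kappa),\qquad \kappa,$$
respectively. The last two never vanish, and the first vanishes only at $c=0$. Each of these variables with a nonzero coefficient is therefore a nondegenerate Gaussian given $s$.

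This settles both query releases. For the weights, $\|x\|^2\|\Delta\|^2\ge(t_v-t'_v)^2$ and $\|x\|\to1$ give $\mathcal E\ge(T-Z)^2$. So $\mathcal E$ is finite but unbounded given $s$.

**Part (iii).** The condition $\mathrm{Adv}\ge1-\delta$ says that the signal is at least $2\sigma z_{\delta/2}$. Under the query releases, $a_{\rm rec}\ge1-\delta$ says that $\operatorname{clip}(1-s_v)\ge\sigma z_\delta$. We apply the portmanteau theorem in each case.

- *Target query, $c=0$.* In the limit, joint success means $2\sigma z_{\delta/2}/h\le s\le1-\sigma z_\delta$. This interval has nonempty interior below the threshold and is empty above it.
- *Target query, $c\ne0$.* The signal is at most 2, which excludes $\sigma>1/z_{\delta/2}$. Below that value, both conditions hold when the retained margin exceeds $1$ and the trained margin is below $-1$. This open event has positive limiting probability by the proof of (ii).
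- *Neighbor queries.* Reconstruction alone excludes $\sigma>1/z_\delta$. Below that value, it suffices that $s<0$ and the signal exceeds $2\sigma z_{\delta/2}$. This has positive probability.
- *Weights.* For any $\sigma$, the event that $1-s>\sigma z_\delta\sqrt{1+c^2}$ and $\mathcal E>(2\sigma z_{\delta/2})^2$ has positive probability. □

### A.6 Corollaries of Theorem 2

Let $c=0$. Then $\beta=h$, $\theta=0$, $\kappa=h/(1-h)$ and $\chi=h/(1-h)^2$. With $\tilde Q=Q/(1-h)$,
$$s=1-M,\qquad P=(1-h)s,\qquad T=h\tilde Q+(1-h)Z .$$
Write $\bar s=\mathbb Es$, $\bar T=\mathbb ET$, $R=\mathbb Es^2$ and $V=\operatorname{Var}M$. By (3), $p$ and $\Sigma$ are the first and second moments of $(P,T)$. Hence
$$\mathbb EM=\Lambda\bar T,\quad \mathbb E\tilde Q=\Lambda\bar s,\quad \mathbb EZ=\bar\mu\bar T,\quad V=\mathbb ET^2,\quad \operatorname{Var}\tilde Q=R .$$
The last equation of (3) shows that $\bar s>0$. Taking the mean of $T$ gives
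$$h\Lambda\bar s=\big(1-(1-h)\bar\mu\big)\bar T,\qquad\text{where } h\le1-(1-h)\bar\mu\le1.\tag{21}$$
The covariance $r=\operatorname{Cov}(M,\tilde Q)$ satisfies $r=\mathbb E[sT]=\bar s\bar T-hr$. Therefore $r=\bar s\bar T/(1+h)$.

*Proof of Corollary 1.* Given $M=m$, the variable $T$ is Gaussian. Its variance is positive and independent of $m$, and its mean is
$$\bar T\Big(1+\frac{h\bar s\,(m-\Lambda\bar T)}{(1+h)V}\Big).$$
By (21), $\bar T\ne0$ and $h\bar s\Lambda\bar T\le\bar T^2\le V$. The bracket is therefore positive at $m=0$, and it strictly increases in $m$. At fixed variance, the absolute value of a Gaussian is strictly stochastically increasing in the absolute value of its mean. The claim follows because $\operatorname{adv}$ is strictly increasing and vanishes only at zero. □

*Proof of Corollary 2.* Substitute $\dot\kappa=\dot h/(1-h)^2$, $\dot\chi=\dot h(1+h)/(1-h)^3$ and $(T-Z)/\chi=(1-h)^2(\tilde Q-Z)$ into $\mathcal E$. This gives $\mathcal E=\dot h(s^2+Y)$, where
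$$Y=T^2+(1-h^2)(\tilde Q-Z)^2=\big(\tilde Q-(1-h)Z\big)^2+(1-h^2)Z^2.\tag{22}$$

For supervision deletion, Lemma 1 and (4) give $w-w_{-v}=H^{-1}\phi_v\,\rho_v/(1-h_v)$. The derivation of (20) also applies to $(z,j)=(e_v,0)$, for which $\Delta=H^{-1}\phi_v$ and $(\rho_v,t_v,q)\to(1-h,0,0)$. Hence $\|H^{-1}\phi_v\|^2\to\dot h$, and $\|w-w_{-v}\|^2=\dot hs_v^2+o_P(1)$.

Let $e=\mathbb E[\tilde Q-(1-h)Z]$ and $Y_0=e^2+(1-h^2)(\mathbb EZ)^2$. Evaluating the identity (22) at the means shows that $Y_0\ge\bar T^2$. Since $Z$ is independent of $(M,\tilde Q)$,
$$\mathbb EY=Y_0+R+2(1-h)W>R .$$
This is the first inequality.

Given $s=0$, that is $M=1$, the mean of $\tilde Q$ moves by $r\bar s/V$ and its variance is $R-r^2/V$. By (21), $e$ has the sign of $\bar T$, as does $r$. Therefore
$$\mathbb E[Y\mid s=0]\ge\bar T^2+\frac{r^2\bar s^2}{V^2}-\frac{r^2}V+R+2(1-h)W .$$
We have $\bar T^2\ge r^2/\bar s^2$ and $\bar s^{-2}+\bar s^2/V^2\ge2/V$. So the right side exceeds $R$, which is the second inequality.

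For sharpness, take $\Lambda=0$ and let $\lambda\to\infty$. Then $\bar s=1$, $Y_0=0$, $R\ge1$ and $W\le\alpha/\lambda\to0$. Hence $\mathbb EY/R\to1$, and $\mathbb E[\dot hs^2]/\mathbb E[\mathcal E]\to\frac12$. □
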